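# How relevant must quasi-IVs be? Sharp sample size thresholds in the discrete quantile model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bruneel-Zupanc and Beyhum (2024) identify a quantile model with rank invariance from two invalid instruments (quasi-IVs), provided that a matrix of selection probabilities has full column rank at every quantile. We determine how much data this strategy needs. We assume that the treatment and the quasi-IVs have finite supports, that the model is smooth with densities bounded away from zero, and that the product of the singular values of the matrix is at least $\kappa$ at every quantile. For a binary treatment and a valid binary IV of strength $\kappa$, uniformly consistent estimation only requires $n\kappa^2\to\infty$. With quasi-IVs and small $\kappa$, it is possible if and only if $n\kappa^3\to\infty$ in just-identified designs, and if and only if $n\kappa^4\to\infty$ in overidentified designs. Far below these thresholds, even the sign of the treatment effect can be impossible to learn. Testing relevance, or obtaining informative confidence bands without assuming it, takes of the order of $\kappa^{-4}$ observations in both kinds of design. Finally, in this smooth class the rank condition can be dropped at one quantile, but not at two.

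## 1 Introduction

Valid instrumental variables (IVs) are scarce. Bruneel-Zupanc and Beyhum (2024), henceforth BB, show that two imperfect variables can take the place of one. The first, $Z$, is excluded from the outcome equation but may be endogenous. The second, $W$, is exogenous given $Z$ but may affect the outcome directly. In exchange, these two *quasi-IVs* must be jointly relevant: they must interact in the selection into the treatment $D$. In the quantile model, this means that a matrix $M(u)$ has full column rank at each quantile $u$. BB observe that interactions tend to be weaker than main effects, and they leave the estimation of the quantile model open.

This paper asks how weak joint relevance can be before the identification result stops being usable. We measure its strength by a lower bound $\kappa$ on the product of the singular values of $M(u)$. When $M(u)$ is square, this product is $|\det M(u)|$. Experience with linear IV suggests an estimation error of order $1/(\kappa\sqrt n)$ in samples of size $n$. Consistency would then only require that $n\kappa^2$, the analogue of the concentration parameter, diverges.

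We show that this is false. For any finite supports of $(D,W,Z)$ satisfying the order condition, and over a class of smooth models with densities bounded away from zero, the minimax error for small $\kappa$ is of order

$$
\min\Big\{1,\frac1{\kappa\sqrt n}\Big\}+\exp\{-\Theta(n\kappa^{q})\},\qquad 
q=\begin{cases}3&\text{if the model is just identified,}\\4&\text{if it is overidentified.}\end{cases}
$$

Hence $n\kappa^2$ has to outgrow $n^{1/3}$ or $n^{1/2}$. The lower bound comes from two models that both satisfy BB's rank condition and have treatment effects of opposite signs from the 10th to the 90th percentile. At those quantiles, joint relevance is strong in both models. Yet the data cannot tell them apart when $n\kappa^q\to0$.

Two further results follow from the same construction. First, testing the rank condition takes of the order of $\kappa^{-4}$ observations in every design, and so does an informative confidence band that does not presuppose it. Second, the rank condition may fail at one quantile without loss of identification, whereas a rank-one deficiency at two quantiles can destroy it.

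The mechanism is the following. At a given quantile, the identifying equations can have several well-conditioned solutions. BB single out the true one by following it continuously from the bottom of the outcome distribution. Where relevance is weak, another solution can come close, and sampling noise can divert the path onto it. The error then grows as the two solutions move apart. The exponents 3 and 4 measure how much noise is needed for such a switch.

**Related literature.** The continuation argument is due to Feng (2024) and BB. Feng notes that it allows several solutions at a fixed quantile, and he gives a consistent estimator for a fixed data generating process. Our upper bound with exponent 4 is a quantitative version of their argument. It uses a neighborhood of local identification of the kind studied by Chen et al. (2014). The upper bound with exponent 3 needs an additional argument about the sign of the Jacobian determinant. To our knowledge, this bound and the matching lower bounds are new. Chernozhukov and Hansen (2005) and Vuong and Xu (2017) work under conditions that rule out multiple solutions.

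The weak identification literature places the breakdown of consistency at $\kappa\asymp n^{-1/2}$ (Staiger and Stock, 1997; Stock and Wright, 2000; Kaji, 2021). When identification fades more slowly, consistency holds in the frameworks of Antoine and Renault (2009, 2012), Andrews and Cheng (2012) and Dovonon et al. (2022). These papers assume that a suitably rescaled criterion separates the truth from all distant parameter values. Our examples show that a rank condition does not deliver this separation at the same scale, even when it delivers global identification. A fourth-root condition appears in Antoine and Renault's work as a condition for asymptotic normality, and a fourth-root rate arises under second-order identification (Sargan, 1983). Our thresholds instead concern the consistency of any estimator. Minimax rates with weak instruments in nonparametric mean regression are derived in arXiv:2612.39251. For identification-robust inference and the detection of identification failure, see Chernozhukov and Hansen (2008) and Forneron (2024).

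Our just-identified example is modeled on the perturbed pitchfork of bifurcation theory (Golubitsky and Schaeffer, 1985). The sudden passage from local to global errors resembles the threshold effect in signal estimation (Ziv and Zakai, 1969).

**Outline.** Section 2 sets up the model. Sections 3 and 4 treat estimation and inference. Section 5 studies rank failures at isolated quantiles, and Section 6 concludes. The proofs of the main results are in the Appendix.

## 2 Quantile model with weak joint relevance

### 2.1 The model

The variables $D,W,Z$ take values in $\mathcal D=\{1,\dots,|\mathcal D|\}$, $\mathcal W=\{1,\dots,|\mathcal W|\}$ and $\mathcal Z=\{1,\dots,|\mathcal Z|\}$, with $|\mathcal D|\ge2$. The model of BB is

$$
Y=h_{DW}(U),\qquad U\sim\mathcal U[0,1],\qquad U\perp\!\!\!\perp W\mid Z, \tag{1}
$$

where each $h_{dw}$ is strictly increasing. We write $\tau_w(u)=h_{1w}(u)-h_{2w}(u)$ for the quantile effect of treatment 1 relative to treatment 2. Let $f(u|z)$ be the density of $U$ given $Z=z$, and let $p_{d|u,w,z}=\mathbb P(D=d\mid U=u,W=w,Z=z)$.

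A *structure* $S$ consists of $h$, $f$, $p$ and the law of $(W,Z)$, subject to (1). It induces a law $P_S$ of $(Y,D,W,Z)$, from which we observe $n$ independent draws. For a function $g$ on $[0,1]$, put $\|g\|_m=\max_{j\le m}\sup|g^{(j)}|$. Fix an integer $m\ge2$ and a number $B\ge12|\mathcal D||\mathcal W||\mathcal Z|$.

**Assumption 2.1 (Regularity).** *For all $d,w,z,u$, the quantities $\mathbb P(W=w,Z=z)$, $f(u|z)$, $p_{d|u,w,z}$ and $h_{dw}'(u)$ are at least $1/B$. The functions $f(\cdot|z)$ and $p_{d|\cdot,w,z}$ are $C^m$, the function $h_{dw}$ is $C^{m+1}$, and $\|f(\cdot|z)\|_m$, $\|p_{d|\cdot,w,z}\|_m$ and $\|h_{dw}\|_{m+1}$ are at most $B$.*

Let $\mathcal S$ be the class of structures satisfying Assumption 2.1. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $m$, $B$ and the three support sizes. Their values may change between occurrences.

BB's matrix $M(u)$ acts on $(y,F)\in\mathbb R^{|\mathcal D||\mathcal W|}\times\mathbb R^{|\mathcal Z|}$ by

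$$
M(u)(y,F)=\Big(\big(\textstyle\sum_d p_{d|u,w,z}\,y_{dw}-F_z\big)_{w,z},\ \sum_z\mathbb P(Z=z)F_z\Big).
$$

The number of its rows minus the number of its columns is

$$
K=|\mathcal W|\,(|\mathcal Z|-|\mathcal D|)-|\mathcal Z|+1 .
$$

We maintain the order condition $K\ge0$, without which full column rank is impossible. It implies $|\mathcal W|\ge2$ and $|\mathcal Z|>|\mathcal D|$. The model is *just identified* if $K=0$, and we then set $q=3$. It is *overidentified* if $K\ge1$, and we then set $q=4$. BB's leading case, with binary $D$ and $W$ and three values of $Z$, is just identified.

**Assumption 2.2 (Joint relevance of strength $\kappa$).** *For all $u\in[0,1]$, $\rho(u):=\det\big(M(u)^\top M(u)\big)^{1/2}\ge\kappa$.*

Let $\mathcal S(\kappa)$ be the class of structures satisfying both assumptions. Let $\mathcal S_0$ be the class of $S\in\mathcal S$ for which $\rho$ vanishes somewhere, that is, for which BB's rank condition fails.

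### 2.2 System of equations

Let $H_{dwz}(y)=\mathbb P(Y\le y,D=d\mid W=w,Z=z)$ and define the observable map

$$
G(y,F)=\Big(\big(\textstyle\sum_dH_{dwz}(y_{dw})-F_z\big)_{w,z},\ \sum_z\mathbb P(Z=z)F_z\Big).
$$

By (1), the path $\theta(u)=\big((h_{dw}(u))_{d,w},(\mathbb P(U\le u\mid Z=z))_z\big)$ solves

$$
G(\theta(u))=(0,u),\qquad u\in[0,1]. \tag{2}
$$

Let $J(u)=\nabla G(\theta(u))$, with one-sided derivatives at the endpoints. The next lemma adapts a factorization used by BB.

**Lemma 1.** *For $S\in\mathcal S$, each singular value of $J(u)$ lies between $c$ and $C$ times the corresponding singular value of $M(u)$.*

We compare two laws $P,\tilde P$ of the observables by

$$
\delta(P,\tilde P)=\max_{d,w,z}\ \sup_y\big|(P-\tilde P)(Y\le y,D=d,W=w,Z=z)\big| .
$$

We compare outcome functions by $\|\tilde h-h\|_\infty=\max_{d,w}\sup_u|\tilde h_{dw}(u)-h_{dw}(u)|$. Sampling error in the distance $\delta$ is of order $n^{-1/2}$.

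**Special case: a valid IV.** As a benchmark, let $D$ be binary and suppose that $Z$ is known to be exogenous, so $f\equiv1$. Suppose that for each $w$ there are $z,z'$ with $|p_{1|u,w,z}-p_{1|u,w,z'}|\ge\kappa$ for all $u$. Take two such structures in $\mathcal S$ at distance $\delta$, and let $h_{dw}(t_d)$ be the point of the range of $h_{dw}$ closest to $\tilde h_{dw}(u)$. Equation (2) gives

$$
t_2+\int_{t_2}^{t_1}p_{1|s,w,z}\,ds=u+O(\delta)\quad\text{for every }z .
$$

Subtracting the equations for $z$ and $z'$, as in Vuong and Xu (2017), yields $|t_1-t_2|\le C\delta/\kappa$, and so $|t_d-u|\le C\delta/\kappa$. The endpoints of the two ranges differ by $O(\delta)$ (Appendix A). Hence $\|\tilde h-h\|_\infty\le C\delta/\kappa$ whatever the size of $\delta$, and $n\kappa^2\to\infty$ is enough for consistency.

## 3 Estimation

### 3.1 The minimax risk

Define $R_n(\kappa)=\inf_{\hat h}\sup_{S\in\mathcal S(\kappa)}\mathbb E_S\|\hat h-h\|_\infty$. The infimum is over all estimators, including those that use $\kappa$, $m$ and $B$.

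**Theorem 1 (Minimax risk).** *Let $K\ge0$. There are constants $\kappa_0\in(0,1]$, $c$ and $C$ such that, for all $n\ge1$ and $\kappa\in(0,\kappa_0]$,*

$$
c\Big[\min\Big\{1,\frac1{\kappa\sqrt n}\Big\}+e^{-Cn\kappa^q}\Big]\le R_n(\kappa)\le C\Big[\min\Big\{1,\frac1{\kappa\sqrt n}\Big\}+e^{-cn\kappa^q}\Big].
$$

*In particular, for $\kappa_n\in(0,\kappa_0]$, $R_n(\kappa_n)\to0$ if and only if $n\kappa_n^q\to\infty$.*

The risk therefore stays of order one until $n$ reaches $\kappa^{-q}$. Once $n\ge C\kappa^{-q}\log(1/\kappa)$, it has fallen to the usual order $1/(\kappa\sqrt n)$. The exponent does not depend on $m$, so assuming more derivatives does not improve it.

The theorem is proved in Appendix D. It rests on the next two propositions. The first gives the range of $\delta$ over which the benchmark inequality survives.

**Proposition 1 (Stability).** *Let $\kappa\in(0,1]$, $S\in\mathcal S(\kappa)$, $\tilde S\in\mathcal S$ and $\delta=\delta(P_S,P_{\tilde S})$.*

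*(i) If $\delta\le c\kappa^2$, then $\|\tilde h-h\|_\infty\le C\delta/\kappa$ and $\tilde S\notin\mathcal S_0$.*

*(ii) If $K=0$, $\tilde S\in\mathcal S(\kappa)$ and $\delta\le c\kappa^{3/2}$, then $\|\tilde h-h\|_\infty\le C\delta/\kappa$.*

The second shows that these ranges cannot be enlarged beyond a constant factor. We write KL for the Kullback–Leibler divergence.

**Proposition 2 (Opposite effects, nearly equal data).** *Let $K\ge0$ and $\kappa\in(0,\kappa_0]$. There is a pair of structures $(S_+,S_-)$ of each of the following kinds:*

*(i) $S_+,S_-\in\mathcal S(\kappa)$ and $\mathrm{KL}(P_{S_+},P_{S_-})\le C\kappa^q$;*

*(ii) $S_+\in\mathcal S(\kappa)$, $S_-\in\mathcal S_0$ and $\mathrm{KL}(P_{S_+},P_{S_-})\le C\kappa^4$.*

*In both pairs, for all $w$ and all $u\in[0.1,0.9]$, we have $\tau^+_w(u)=-\tau^-_w(u)\ge c$ and $\rho^\pm(u)\ge c$.*

By Pinsker's inequality, any rule for guessing the sign of the median effect errs with probability at least $1/2-C\sqrt{n\kappa^q}$ under one of the two structures in (i).

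### 3.2 Discussion

**The two exponents.** In our examples, all unknowns in (2) can be eliminated except one number $x$, proportional to the treatment effect. Near the true value, and at a quantile where relevance is weak, the remaining equations have a linear term of size $\kappa$.

A quadratic term of size one then creates a second root at distance $\kappa$. A perturbation of size $\kappa^2$ is enough to pass from one root to the other. Comparing $\kappa^2$ with $n^{-1/2}$ gives the exponent 4.

The two roots of a quadratic have slopes of opposite signs. In a just-identified model, the slope cannot change sign along a path that satisfies the rank condition, so the second root is not an admissible rival. The nearest root with the same sign comes from a cubic term. It lies at distance $\kappa^{1/2}$ and is reached by a perturbation of size $\kappa^{3/2}$, which gives the exponent 3. In an overidentified model the slope is a vector. It can turn around without vanishing, and this protection is lost.

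**The examples when $|\mathcal D|=|\mathcal W|=2$.** Our structures are small smooth perturbations of a linear probability model with main effects of $W$ and $Z$ and no interaction. Each quasi-IV is strongly relevant on its own. The examples also satisfy $W\perp\!\!\!\perp(U,Z)$, the stronger form of exogeneity that BB recommend. Imposing these properties would therefore leave the lower bounds intact.

**The measure of strength.** In the examples, all singular values of $M(u)$ except the smallest are bounded away from zero. All our lower bounds thus remain valid if $\rho(u)$ is replaced by the smallest singular value. So does Proposition 1(i), whose proof uses nothing else. Only Proposition 1(ii) uses the determinant.

## 4 Inference

A researcher may prefer to test joint relevance, or to use a method that is valid without it. Fix $\alpha\in(0,1/2)$. A *robust band* is a family of random intervals that covers all the $h_{dw}(u)$ simultaneously with probability at least $1-\alpha$ under every $S\in\mathcal S$. Its width is the supremum of their lengths. A *relevance test* is a test that rejects with probability at most $\alpha$ under every $S\in\mathcal S_0$.

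**Theorem 2 (Inference).** *Let $K\ge0$ and $\kappa\in(0,\kappa_0]$.*

*(i) There is $S\in\mathcal S(\kappa)$ under which every relevance test rejects with probability at most $\alpha+C\sqrt{n\kappa^4}$, and every robust band has width at least $c$ with probability at least $1-2\alpha-C\sqrt{n\kappa^4}$.*

*(ii) There are a relevance test, a robust band and a constant $C_\alpha$, none depending on $\kappa$, with the following property. If $n\kappa^4\ge C_\alpha$ and $S\in\mathcal S(\kappa)$, then with probability at least $1-\alpha$ the test rejects and the band has width at most $C_\alpha/(\kappa\sqrt n)$.*

The proof is in Appendix D. In a just-identified model there is thus a range of sample sizes, $\kappa^{-3}\ll n\ll\kappa^{-4}$, in which $h$ can be estimated consistently under Assumption 2.2 but the data may be unable to confirm the rank condition.

## 5 Identification with exceptional quantiles

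BB remark, after their Assumption 2.1, that rank-one deficiencies of $M(u)$ can be tolerated on a finite set of quantiles. The next result shows that this requires further conditions as soon as the set has two elements.

**Theorem 3 (Exceptional quantiles).** *Let $K\ge0$.*

*(i) Let $S\in\mathcal S$, and suppose that $M(u)$ has full column rank for all $u\in[0,1]$ except at most one. Then every $\tilde S\in\mathcal S$ with $P_{\tilde S}=P_S$ has $\tilde h=h$.*

*(ii) For any $0\le u_1<u_2\le1$, there are $S_+,S_-\in\mathcal S$ with $P_{S_+}=P_{S_-}$ and $\tau_w^+=-\tau_w^->0$ on $(u_1,u_2)$ for all $w$. In both structures, $M(u)$ has full column rank for $u\notin\{u_1,u_2\}$ and a rank-one deficiency at $u_1$ and $u_2$.*

The proof is in Appendix D. Part (ii) also bears on unbounded outcomes. Take $u_1=0$ and $u_2=1$. The outcome in the construction has support $[0,1]$, and we may replace it by $\log(Y/(1-Y))$ without changing $M(u)$. This gives two smooth, observationally equivalent models with outcomes supported on $\mathbb R$. Both satisfy the rank condition at every $u\in(0,1)$, and their treatment effects have opposite signs at every such $u$.

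## 6 Conclusion

In the smooth quantile model with finitely supported treatment and quasi-IVs, joint relevance of strength $\kappa$ guarantees informative estimates only from sample sizes of order $\kappa^{-3}$ or $\kappa^{-4}$. A valid binary IV for a binary treatment needs only $\kappa^{-2}$. The extra cost comes from selecting the right solution of the identifying equations, so it cannot be seen in the Jacobian at the quantile of interest. These are worst-case statements, and restrictions that exclude rival solutions may lower the cost. We have not treated continuous treatments or selection probabilities with fewer than two derivatives.

## Appendix

### A. Proofs of Lemma 1 and Proposition 1

**Proof of Lemma 1.** We have $H_{dwz}'(h_{dw}(u))=p_{d|u,w,z}f(u|z)/h_{dw}'(u)$. Hence $J=L_1\hat ML_2$, where

$$
L_1=\mathrm{diag}\big((f(u|z))_{w,z},1\big),\qquad L_2=\mathrm{diag}\big((1/h_{dw}'(u))_{d,w},(1/f(u|z))_z\big),
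$$

and $\hat M$ is $M$ with $\mathbb P(Z=z)$ replaced by $\mathbb P(Z=z)f(u|z)$ in the last row.

Let $g^\top$ be the last row of $\hat M-M$ and let $\iota$ be the vector of ones. Then $M\iota=(0,1)$, and $g^\top\iota=0$ because $U$ is uniform. It follows that $\hat M=M(I+\iota g^\top)$ and $(I+\iota g^\top)^{-1}=I-\iota g^\top$. So $J$ is obtained from $M$ by multiplying on both sides by bounded matrices with bounded inverses. ∎

**Proof of Proposition 1.** Objects attached to $\tilde S$ carry a tilde, and $\Delta=\tilde\theta-\theta$. Since $\kappa\le1$, the hypotheses let us take $\delta$ smaller than any fixed constant.

*Step 1: comparing the two systems.* The cell probabilities of $(W,Z)$ differ by at most $C\delta$, so $\sup|H_{dwz}-\tilde H_{dwz}|\le C\delta$. The interval $\mathcal Y_{dw}=h_{dw}([0,1])$ has length at least $1/B$. On it, $H_{dwz}$ is bounded in $C^3$ and has slope at least $B^{-3}$. On either side of it, $H_{dwz}$ is constant. The same holds for $\tilde S$. Therefore the endpoints of $\mathcal Y_{dw}$ and $\tilde{\mathcal Y}_{dw}$ differ by at most $C\delta$.

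Now redefine $H_{dwz}$ outside $\mathcal Y_{dw}$ by its third-order Taylor polynomials at the endpoints, and do the same for $\tilde H_{dwz}$. This leaves (2) and $J$ unchanged. It makes $G$ bounded in $C^3$ on the box $[-B,B]^{|\mathcal D||\mathcal W|}\times[0,1]^{|\mathcal Z|}$, which contains both paths.

Let $g=H_{dwz}-\tilde H_{dwz}$. Each point of the interval $\mathcal Y_{dw}\cup\tilde{\mathcal Y}_{dw}$ is within $C\delta$ of $\mathcal Y_{dw}\cap\tilde{\mathcal Y}_{dw}$, so $|g|\le C\delta$ on the union. By Taylor's formula,

$$
g'(y)=\frac{-3g(y)+4g(y+s)-g(y+2s)}{2s}+O(s^2).
$$

Take $s=\pm\delta^{1/3}$, with the sign that keeps $y+2s$ in the union. This gives $|g'|\le C\delta^{2/3}$ there, a bound that is trivial if $\delta=0$. Since $\tilde G(\tilde\theta(u))=G(\theta(u))$, we obtain, for all $u$,

$$
|\Delta(0)|+|\Delta(1)|\le C\delta,\quad |G(\tilde\theta(u))-G(\theta(u))|\le C\delta,\quad \|\nabla G(\tilde\theta(u))-\tilde J(u)\|\le C\delta^{2/3}. \tag{3}
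$$

This step has used only $S,\tilde S\in\mathcal S$.

*Step 2: continuation.* Suppose that, for some $\bar\Delta$ and $C_1$ and for all $u$,

$$
|\Delta(u)|\le\bar\Delta\ \Longrightarrow\ |\Delta(u)|\le C_1\delta/\kappa . \tag{4}
$$

If $|\Delta(0)|<\bar\Delta$ and $C_1\delta/\kappa<\bar\Delta$, the continuous function $|\Delta|$ can never equal $\bar\Delta$. Then $\sup_u|\Delta(u)|\le C_1\delta/\kappa$.

*Step 3: part (i).* As $\|M\|\le C$, Lemma 1 gives $\sigma_{\min}(J)\ge c\kappa$. By Taylor's formula and (3),

$$
c\kappa|\Delta|\le|J\Delta|\le C\delta+C|\Delta|^2 .
$$

So (4) holds with $\bar\Delta=c_1\kappa$ for a small constant $c_1$. Step 2 applies when $\delta/\kappa^2$ is small enough. Moreover, $\|\tilde J-J\|\le C\delta^{2/3}+C\delta/\kappa$, which is less than $\sigma_{\min}(J)$ when $\delta/\kappa^2$ is small enough. Hence $\tilde J(u)$, and so $\tilde M(u)$, has full column rank for all $u$.

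*Step 4: part (ii).* The matrices are now square. By Lemma 1, $|\det J|$ and $|\det\tilde J|$ are at least $2c_2\kappa$ for a constant $c_2$. Let $A(u)=\nabla G(\tilde\theta(u))$. When $\delta/\kappa^{3/2}$ is small enough, (3) gives $|\det A(u)|\ge c_2\kappa$ for all $u$.

Also $|\det A(0)-\det J(0)|\le C\delta<c_2\kappa$. The two determinants therefore have the same sign at $u=0$. They are continuous and never vanish, so they have the same sign at every $u$.

Put $\bar A=(A+J)/2$. The determinant is a polynomial and $\|A-J\|\le C|\Delta|$, so

$$
\det\bar A=\tfrac12(\det A+\det J)+O(|\Delta|^2).
$$

If $|\Delta|\le c_1\sqrt\kappa$ with $c_1$ small, then $|\det\bar A|\ge c_2\kappa/2$. Since $\|\bar A\|\le C$, this gives $\sigma_{\min}(\bar A)\ge c\kappa$. The trapezoid rule gives $G(\tilde\theta)-G(\theta)=\bar A\Delta+O(|\Delta|^3)$. Combining this with (3),

$$
c\kappa|\Delta|\le C\delta+C|\Delta|^3 .
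$$

After reducing $c_1$, (4) holds with $\bar\Delta=c_1\sqrt\kappa$. Step 2 applies when $\delta/\kappa^{3/2}$ is small enough. ∎

### B. A family of structures

We build structures for which (2) reduces to equations in one unknown. Throughout, "smooth" means $C^\infty$.

#### B.1 The baseline

Let $N=|\mathcal Z|-2\ge1$. Complete the vector of ones $\mathbf 1$ to an orthogonal basis $\mathbf 1,e_0,e_1,\dots,e_N$ of $\mathbb R^{|\mathcal Z|}$, with $|e_j|=1/(6|\mathcal D|^2)$. Let $\mathcal H=\mathrm{span}(e_1,\dots,e_N)$.

Choose sets $A_w\subset\{1,\dots,N\}$, $w\in\mathcal W$, each of size $|\mathcal D|-2$, with empty intersection. This is possible because their complements have total size $|\mathcal W|(|\mathcal Z|-|\mathcal D|)=N+K+1$ and can therefore cover $\{1,\dots,N\}$. Put $E_w=\mathrm{span}(e_j:j\in A_w)$ and

$$
\mathcal R=\{(g+g_w)_{w\in\mathcal W}:\ g\in\mathcal H,\ g_w\in E_w\}\subset\mathcal H^{|\mathcal W|}.
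$$

Since $\bigcap_wE_w=\{0\}$, the space $\mathcal R$ has dimension $N+|\mathcal W|(|\mathcal D|-2)$. Its codimension in $\mathcal H^{|\mathcal W|}$ is therefore $K+1$.

Let $v(w,j)\in\mathcal H^{|\mathcal W|}$ have $e_j$ in block $w$ and zero in the other blocks. These vectors span $\mathcal H^{|\mathcal W|}$, so one of them lies outside $\mathcal R$. After relabeling $\mathcal W$, it is $v_1=v(1,j_1)$. We use a second vector $v_2=v(w_2,j_2)$, chosen in one of two ways:

- the *parallel choice* is $v_2=v_1$;
- the *transversal choice*, available when $K\ge1$, makes $v_1$ and $v_2$ linearly independent modulo $\mathcal R$.

In both cases, $\mathcal V=\mathrm{span}(v_1,v_2)$ satisfies $\mathcal V\cap\mathcal R=\{0\}$.

Let $\pi_1=1/3$ and $\pi_w=2/3$ for $w\ge2$. Enumerate $A_w$ as $j(d,w)$, $d\ge3$. The baseline selection probabilities, written as vectors indexed by $z$, are

$$
p^0_{1w}=\pi_w\mathbf 1+e_0,\qquad p^0_{dw}=\frac{1-\pi_w}{|\mathcal D|-1}\mathbf 1+e_{j(d,w)}\ \ (d\ge3),\qquad p^0_{2w}=\mathbf 1-\sum_{d\ne2}p^0_{dw}.
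$$

All entries are at least $1/(6|\mathcal D|)$. For each $w$, these vectors form a basis of $\mathrm{span}(\mathbf 1,e_0)\oplus E_w$.

Define slopes $s_{1w}=3(1-\pi_w)$ and $s_{dw}=-3\pi_w$ for $d\ge2$. Thus $(s_{1w},s_{2w})$ equals $(2,-1)$ for $w=1$ and $(1,-2)$ otherwise. For every $w$,

$$
\sum_dp^0_{dw}\,(t+s_{dw}x)=t\mathbf 1+3xe_0 . \tag{5}
$$

#### B.2 Perturbations

Given smooth functions $\varphi_{\pm1},\varphi_{\pm2},\psi_1,\psi_2$ on $\mathbb R$, define

$$
\Phi(t,x)=\sum_{s=\pm1,\pm2}\varphi_s(t+sx),\qquad \Psi(t,x)=\sum_{d=1,2}\psi_d(t+s_{dw_2}x),\qquad \Gamma=\Phi v_1+\Psi v_2 . \tag{6}
$$

With $\varsigma_1=1$ and $\varsigma_w=-1$ for $w\ge2$, define also

$$
Q_{dw}(y)=p^0_{dw}\,y+\mathbb 1\{d\le2\}\Big[\varsigma_w\varphi_{s_{dw}}(y)\,e_{j_1}+\mathbb 1\{w=w_2\}\psi_d(y)\,e_{j_2}\Big].
$$

**Lemma 2.** *There is a constant $\varepsilon\in(0,1/100]$ with the following property. Suppose that all $\|\varphi_s'\|_m$ and $\|\psi_d'\|_m$ are at most $\varepsilon$. Let $\xi$ be smooth, with $\|\xi\|_{m+1}\le\varepsilon$, $\xi(0)=\xi(1)=0$ and $\Gamma(u,\xi(u))=0$ on $[0,1]$. Then there is $S\in\mathcal S$ such that:*

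*(a) $h_{dw}(u)=u+s_{dw}\xi(u)$, so that $\tau_w=3\xi$, and $W\perp\!\!\!\perp(U,Z)$;*

*(b) the density of $P_S$ at $(y,d,w,z)$, $y\in[0,1]$, is the $z$-th entry of $Q_{dw}'(y)/(|\mathcal W||\mathcal Z|)$, and it is at least $c$;*

*(c) all singular values of $M(u)$ except the smallest are at least $c$, and*

$$
c\,|\partial_x\Gamma(u,\xi(u))|\le\rho(u)\le C\,|\partial_x\Gamma(u,\xi(u))| .
$$

*Proof.* For small $\varepsilon$, the function in (b) is bounded away from zero. It integrates to one because each $e_j$ is orthogonal to $\mathbf 1$. Draw $(Y,D,W,Z)$ from it. The maps $h_{dw}$ in (a) are increasing diffeomorphisms of $[0,1]$, so we can define $U=h_{DW}^{-1}(Y)$.

Let $\Lambda(t,x)=t\mathbf 1+3xe_0-[\varphi_1(t+x)+\varphi_{-2}(t-2x)]e_{j_1}$, and let $\Gamma_w$ be block $w$ of $\Gamma$. By (5),

$$
\sum_dQ_{dw}(t+s_{dw}x)=\Lambda(t,x)+\Gamma_w(t,x). \tag{7}
$$

Hence the density of $(U,W,Z)$ at $(u,w,z)$ is the $z$-th entry of $\frac{d}{du}\Lambda(u,\xi(u))/(|\mathcal W||\mathcal Z|)$. It does not depend on $w$, so $W\perp\!\!\!\perp(U,Z)$. Its sum over $(w,z)$ is one, so $U$ is uniform. Thus (1) holds.

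The density of $(U,D,W,Z)$ is given by $Q'_{dw}(h_{dw}(u))h_{dw}'(u)/(|\mathcal W||\mathcal Z|)$. It is within $C\varepsilon$ of $p^0_{dw}/(|\mathcal W||\mathcal Z|)$ in $\|\cdot\|_m$. So $f$, $p$ and the cell probabilities are within $C\varepsilon$ of $1$, $p^0$ and $1/(|\mathcal W||\mathcal Z|)$ in that norm. Assumption 2.1 follows for small $\varepsilon$.

It remains to prove (c). Multiply row $(w,z)$ of $J(u)$ by $|\mathcal Z|\mathbb P(Z=z)$, and divide the column of $F_z$ by the same number. The result is

$$
J_*(y,F)=\Big(\big(\textstyle\sum_dQ_{dw}'(h_{dw}(u))\,y_{dw}-F\big)_w,\ \mathbf 1^\top F/|\mathcal Z|\Big).
$$

By Lemma 1, its singular values are comparable to those of $M(u)$. Let $J_0$ be the same map with $p^0_{dw}$ in place of $Q_{dw}'$, so that $\|J_*-J_0\|\le C\varepsilon$.

If $J_0(y,F)=0$, then $F$ is orthogonal to $\mathbf 1$ and lies in $\mathrm{span}(\mathbf 1,e_0)\oplus E_w$ for all $w$. So $F$ is a multiple of $e_0$, and $F$ determines $y$. By (5), the kernel of $J_0$ is spanned by $\zeta_0=((s_{dw})_{d,w},3e_0)$.

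Next, suppose that $J_0\zeta+(v,0)=0$ with $\zeta\perp\zeta_0$ and $v\in\mathcal V$. Projecting each block on $\mathcal H$ shows that $v\in\mathcal R$. So $v=0$, and then $\zeta=0$. This fixed linear map of $(\zeta,v)$ is therefore injective. For small $\varepsilon$, it follows that

$$
|J_*\zeta+(v,0)|\ge c\,(|\zeta|+|v|)\qquad\text{for all }\zeta\perp\zeta_0,\ v\in\mathcal V. \tag{8}
$$

Taking $v=0$ shows that all singular values of $J_*$ but one are at least $c$.

Finally, let $\zeta_*=((s_{dw})_{d,w},\partial_x\Lambda)$, with derivatives evaluated at $(u,\xi(u))$. Differentiating (7) in $x$ gives $J_*\zeta_*=(\partial_x\Gamma,0)$. Hence $\sigma_{\min}(J_*)\le C|\partial_x\Gamma|$. Since $\zeta_*-\zeta_0\perp\zeta_0$, every vector can be written as $\zeta+t\zeta_*$ with $\zeta\perp\zeta_0$. By (8), and because $\zeta_*$ and $\partial_x\Gamma$ are bounded,

$$
|J_*(\zeta+t\zeta_*)|\ge c\,(|\zeta|+|t||\partial_x\Gamma|)\ge c\,|\partial_x\Gamma|\,|\zeta+t\zeta_*| .
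$$

So $\sigma_{\min}(J_*)\ge c|\partial_x\Gamma|$, which proves (c). ∎

Consider two structures from Lemma 2 that use the same $\varphi_s$, $\psi_2$ and $v_2$, but different functions $\psi_1^+$ and $\psi_1^-$. Bounding KL by the $\chi^2$ divergence and using (b) gives

$$
\mathrm{KL}(P_{S_+},P_{S_-})\le C\,\|(\psi_1^+-\psi_1^-)'\|_0^2 . \tag{9}
$$

#### B.3 Equations with two opposite solutions

Let $b$ and $\chi$ be smooth nonnegative functions on $\mathbb R$ that vanish at $0$ and $1$. Put $\ell=ab+r\chi$ for parameters $a,r\ge0$. Let $\nu_1$ be the uniform law on $\{-1,1\}$ and $\nu_2$ the uniform law on $[-1,1]$. For $k=1,2$, define

$$
\Phi_k(t,x)=x^{k-1}\Big[x^2-\int\ell(t+sx)^2\,\nu_k(ds)\Big].
$$

Expanding the powers shows that both functions have the form required of $\Phi$ in (6), with

$$
\begin{aligned}
k=1:&\quad\varphi_{\pm2}(y)=\tfrac16y^2, &&\varphi_{\pm1}(y)=-\tfrac16y^2-\tfrac12\ell(y)^2;\\
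k=2:&\quad\varphi_{\pm2}(y)=\pm\tfrac1{12}y^3, &&\varphi_{\pm1}(y)=\mp\Big(\tfrac16y^3+\tfrac12\int_0^y\ell^2\Big).
\end{aligned}
$$

**Lemma 3.** *Fix $b$, $\chi$ and $k$. There are $a_0>0$ and a smooth function $\lambda:[0,1]\times[0,a_0]^2\to[1/2,2]$ with the following property. For $a,r\in[0,a_0]$, the function $\xi(t)=\lambda(t,a,r)\ell(t)$ satisfies $\|\xi\|_{m+1}\le\varepsilon$ and, on $[0,1]$,*

$$
\Phi_k(t,\pm\xi(t))=0,\qquad \partial_x\Phi_k(t,\pm\xi(t))=(\pm\ell(t))^k\mu_\pm(t)\quad\text{with }1\le\mu_\pm(t)\le3 .
$$

*Proof.* Consider the function

$$
T(\lambda,t,a,r)=\lambda^2-\int\Big[1+s\lambda\int_0^1\ell'\big(t+vs\lambda\ell(t)\big)\,dv\Big]^2\nu_k(ds).
$$

It is smooth in all its arguments and equals $\lambda^2-1$ at $a=r=0$. So for small $(a,r)$ and all $t\in[0,1]$, it changes sign on $\lambda\in[1/2,2]$ and has $\partial_\lambda T>0$ there. By the implicit function theorem, its unique root $\lambda(t,a,r)$ is smooth and equals $1+O(a+r)$. Hence $\|\xi\|_{m+1}=O(a+r)$.

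At this root, $\ell(t)$ times the square bracket in $T$ equals $\ell(t+s\xi(t))$. Multiplying $T=0$ by $\ell(t)^2$ gives $\xi^2=\int\ell(t+s\xi)^2\nu_k(ds)$. As $\nu_k$ is symmetric, the bracket in $\Phi_k$ vanishes at $x=\pm\xi$. At these points,

$$
\partial_x\Phi_k=2x^{k-1}\Big[x-\int s\,\ell(t+sx)\,\ell'(t+sx)\,\nu_k(ds)\Big].
$$

Here $\ell(t+sx)=\ell(t)(1+O(a+r))$ and $\ell'=O(a+r)$. So the derivative equals $(\pm\ell(t))^k(2+O(a+r))$. Take $a_0$ small. ∎

### C. Proof of Proposition 2

*Step 1: two paths.* Let $I_j=[j/50,\,1-j/50]$ for $j=1,\dots,4$. Fix smooth nonnegative functions $\chi,\omega,b$ on $\mathbb R$ such that:

- $\chi=1$ on $I_1$ and $\chi(0)=\chi(1)=0$;
- $\omega=1$ outside $I_2$ and $\omega=0$ on $I_3$;
- $b$ is positive exactly on the interior of $I_4$.

Let $k\in\{1,2\}$. Apply Lemma 3 with $a=a_0$ fixed and with $r>0$ small. Then $0\le\xi\le1/100$ and $\ell\ge r$ on $I_1$. On $[0.1,0.9]$, both $\xi$ and $\ell$ are at least $c$.

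Take $\Phi=\eta\Phi_k$, where the constant $\eta>0$ is small enough that the components of $\Phi$ meet the bound in Lemma 2. The two paths are $\xi$ and $-\xi$, with outcome functions $h^\pm_{dw}(u)=u\pm s_{dw}\xi(u)$.

*Step 2: restoring relevance near the endpoints.* The derivative $\partial_x\Phi$ vanishes at $t=0$ and $t=1$, where the paths meet. To compensate, let

$$
\Omega(t,x)=\int_{t+s_{2w_2}x}^{t+s_{1w_2}x}\omega(y)\,dy . \tag{10}
$$

Since $s_{1w_2}>0>s_{2w_2}$, we have $\partial_x\Omega\ge0$. For $|x|\le1/100$, we have $\partial_x\Omega=3$ if $t\notin I_1$, and $\Omega=0$ if $t\in I_4$.

Let $g_\pm(t)=\Omega(t,\pm\xi(t))$. We claim that

$$
g_\pm(t)=\Omega\big(t,\pm r\chi(t)\lambda(t,a_0,r)\big)\qquad\text{on }[0,1].
$$

Outside $I_4$ this holds because $b=0$, and on $I_4$ both sides vanish. The right-hand side is smooth in $(t,r)$ and is zero at $r=0$. Hence $\|g_\pm\|_{m+1}\le Cr$.

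The functions $\beta_\pm=g_\pm\circ(h^\pm_{1w_2})^{-1}$ then also satisfy $\|\beta_\pm\|_{m+1}\le Cr$. Extend them smoothly to $\mathbb R$ and set

$$
\Psi_\pm(t,x)=\eta r^k\big[\Omega(t,x)-\beta_\pm(t+s_{1w_2}x)\big].
$$

This has the form (6), with $\psi_1^\pm(y)=\eta r^k\big(\int_0^y\omega-\beta_\pm(y)\big)$ and $\psi_2(y)=-\eta r^k\int_0^y\omega$. At $x=\pm\xi(t)$,

$$
\Psi_\pm=0,\qquad \eta r^k\big(3\cdot\mathbb 1\{t\notin I_1\}-Cr\big)\le\partial_x\Psi_\pm\le Cr^k . \tag{11}
$$

For small $r$, Lemma 2 applied to $(\Phi,\Psi_\pm,\pm\xi)$ yields $S_\pm\in\mathcal S$, with effects $\pm3\xi$. On $[0.1,0.9]$ we have $|\partial_x\Phi|\ge c$ and $|\partial_x\Psi_\pm|\le Cr$, so $\rho^\pm\ge c$ there. By (9),

$$
\mathrm{KL}(P_{S_+},P_{S_-})\le Cr^{2k+2}. \tag{12}
$$

*Step 3: part (i) when $K=0$.* Take $k=2$ and the parallel choice, so that $\Gamma=(\Phi+\Psi_\pm)v_1$. By Lemma 3 and (11), along both paths,

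$$
\partial_x(\Phi+\Psi_\pm)\ge\eta\Big[\ell^k+r^k\big(3\cdot\mathbb 1\{t\notin I_1\}-Cr\big)\Big]\ge\eta r^k/2 \tag{13}
$$

for small $r$. Hence $\rho^\pm\ge c_3r^2$ on $[0,1]$, for a constant $c_3$. Choose $r=(\kappa/c_3)^{1/2}$, which is small when $\kappa_0$ is. Then $S_\pm\in\mathcal S(\kappa)$, and (12) is at most $C\kappa^3$.

*Step 4: part (i) when $K\ge1$.* Take $k=1$ and the transversal choice. Then $|\partial_x\Gamma|\ge c\max\{|\partial_x\Phi|,|\partial_x\Psi_\pm|\}$. Along both paths, the first term is at least $\eta r$ on $I_1$, and the second is at least $\eta r$ outside $I_1$. Hence $\rho^\pm\ge c_4r$ on $[0,1]$. With $r=\kappa/c_4$, we have $S_\pm\in\mathcal S(\kappa)$, and (12) is at most $C\kappa^4$.

*Step 5: part (ii).* Take $k=1$ and the parallel choice. Inequality (13) still holds along $+\xi$. So for $r$ equal to a constant multiple of $\kappa$, we have $S_+\in\mathcal S(\kappa)$, and (12) is at most $C\kappa^4$.

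Along $-\xi$, the scalar $\partial_x(\Phi+\Psi_-)$ is positive at $t=0$, where $\ell=0$. At $t=1/2$ it is at most $-\eta a_0b(1/2)+Cr<0$. It therefore vanishes somewhere, and $S_-\in\mathcal S_0$ by Lemma 2(c). ∎

### D. Proofs of the theorems

We use three standard facts. Below, $P_n$ is the empirical law and $\mathrm{KL}=\mathrm{KL}(P_{S_+},P_{S_-})$.

**(F1)** For $S\in\mathcal S$ and $t>0$, $\mathbb P(\delta(P_n,P_S)>t)\le2|\mathcal D||\mathcal W||\mathcal Z|e^{-2nt^2}$. This is the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), applied for each cell $(d,w,z)$ to the variable equal to $Y$ on the cell and to $B+1$ elsewhere.

**(F2)** Every estimator satisfies $\max_\pm\mathbb E_{S_\pm}\|\hat h-h^\pm\|_\infty\ge\frac18\|h^+-h^-\|_\infty\,e^{-n\mathrm{KL}}$ (Tsybakov, 2009, Section 2.2 and Theorem 2.2).

**(F3)** The probabilities of any sample event under $S_+$ and $S_-$ differ by at most $\sqrt{n\mathrm{KL}/2}$ (Pinsker's inequality).

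#### D.1 Proof of Theorem 1

*Upper bound.* Fix a sequence in $\mathcal S(\kappa)$ whose laws are $\delta$-dense among the laws of that class. Let $\hat S$ be its first element that minimizes $\delta(P_{\hat S},P_n)$ up to $n^{-1/2}$. Let $\hat h$ be the outcome function of $\hat S$. Then

$$
\hat\delta:=\delta(P_{\hat S},P_S)\le2\delta(P_n,P_S)+n^{-1/2}.
$$

By Proposition 1, $\|\hat h-h\|_\infty\le C\hat\delta/\kappa$ when $\hat\delta\le c\kappa^{q/2}$. In all cases, $\|\hat h-h\|_\infty\le2B$. By (F1), $\mathbb E\hat\delta\le Cn^{-1/2}$ and $\mathbb P(\hat\delta>t)\le Ce^{-cnt^2}$ for all $t>0$. The upper bound follows.

*Lower bound.* Proposition 2(i) and (F2) give $R_n(\kappa)\ge ce^{-Cn\kappa^q}$.

For the other term, take $b$ as in Appendix C, the parallel choice, $\Phi=0$, and the paths $\pm ab$ with $a>0$ small. Let $h^\pm_{11}(u)=u\pm2ab(u)$ and $\beta_\pm=\pm3ab\circ(h^\pm_{11})^{-1}$. For small $\gamma>0$, set

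$$
\Psi_\pm(t,x)=\gamma\,[3x-\beta_\pm(t+2x)].
$$

This has the form (6), because $3x=(t+2x)-(t-x)$. It vanishes along $\pm ab$. Also $\partial_x\Psi_\pm\ge\gamma(3-Ca)\ge\gamma$ for $a\le a_1$, a small constant.

If $\gamma$ is a suitable constant multiple of $\kappa$, Lemma 2 gives $S_\pm\in\mathcal S(\kappa)$. They satisfy $\|h^+-h^-\|_\infty\ge ca$ and, by (9), $\mathrm{KL}\le C\kappa^2a^2$. Take $a=a_1\min\{1,1/(\kappa\sqrt n)\}$. Then (F2) gives $R_n(\kappa)\ge c\min\{1,1/(\kappa\sqrt n)\}$. Averaging the two lower bounds completes the proof. ∎

#### D.2 Proof of Theorem 2

(i) Take the pair in Proposition 2(ii), and let $S=S_+$. A relevance test rejects with probability at most $\alpha$ under $S_-$, so (F3) gives the first claim.

Under $S_+$, a robust band covers $h^+$ with probability at least $1-\alpha$. By (F3), it covers $h^-$ with probability at least $1-\alpha-C\sqrt{n\kappa^4}$. When it covers both, its width is at least $\|h^+-h^-\|_\infty\ge c$.

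(ii) By (F1), there is $A_\alpha$ such that the set

$$
\mathcal C_n=\{\tilde S\in\mathcal S:\ \delta(P_{\tilde S},P_n)<A_\alpha/\sqrt n\}
$$

contains the true structure with probability at least $1-\alpha$, for every $S\in\mathcal S$. Let the band be the envelope of the outcome functions in $\mathcal C_n$. Let the test reject when $\mathcal C_n\cap\mathcal S_0=\emptyset$. These are a robust band and a relevance test.

Suppose that $S\in\mathcal S(\kappa)\cap\mathcal C_n$. Every $\tilde S\in\mathcal C_n$ then has $\delta(P_S,P_{\tilde S})\le2A_\alpha/\sqrt n$. This is at most $c\kappa^2$ when $n\kappa^4\ge C_\alpha$. Both claims now follow from Proposition 1(i). ∎

#### D.3 Proof of Theorem 3

(i) Let $u_*$ be the exceptional quantile, or any quantile if there is none. With $\delta=0$, (3) gives $\Delta(0)=\Delta(1)=0$ and $|J(u)\Delta(u)|\le C|\Delta(u)|^2$. So at each $u$, either $\Delta(u)=0$ or $|\Delta(u)|\ge c\,\sigma_{\min}(J(u))$.

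By continuity, the set $\{u\ne u_*:\Delta(u)=0\}$ is open and closed in $[0,1]\setminus\{u_*\}$. Each component of that space contains $0$ or $1$. Hence $\Delta$ vanishes off $u_*$, and by continuity it vanishes at $u_*$ too.

(ii) Constants here may depend on $u_1$ and $u_2$. Choose smooth nonnegative functions $b$ and $\omega$ on $\mathbb R$, with $b$ positive exactly on $(u_1,u_2)$ and $\omega$ zero exactly on $[u_1,u_2]$. Apply Lemma 3 with $k=1$, $\chi=0$, $r=0$ and $a=a_0$. Use the parallel choice, with $\Phi=\eta\Phi_1$ and $\Psi=\eta\Omega$, where $\Omega$ is given by (10) and $\eta$ is small. We check the two paths $\pm\xi$.

- For $t\in[u_1,u_2]$: each $h^\pm_{dw}$ is increasing and fixes $u_1$ and $u_2$, so it maps $t$ into $[u_1,u_2]$. Hence $\Psi=\partial_x\Psi=0$. By Lemma 3, $\Phi=0$, and $\partial_x\Phi$ vanishes exactly when $t\in\{u_1,u_2\}$.
- For $t\notin[u_1,u_2]$: we have $\xi(t)=\ell(t)=0$. Hence $\Phi=\Psi=\partial_x\Phi=0$ and $\partial_x\Psi=3\eta\omega(t)>0$.

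Thus $\Gamma$ vanishes along both paths, and $\partial_x\Gamma$ vanishes exactly at $u_1$ and $u_2$. Lemma 2 gives two structures with effects $\pm3\xi$ and the stated ranks. They are built from the same $\varphi_s$ and $\psi_d$, so they induce the same law by Lemma 2(b). ∎
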